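# The Exact Convergence Region of Off-policy Distributional Q(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case convergence rate of off-policy distributional Q(λ). Existing guarantees in terms of policy distance require the target and behavior policies to be within $O(1-\gamma)$ of each other. We compute the exact radius, which is of order $\sqrt{1-\gamma}$ for every fixed $\lambda\in(0,1)$. We also show that the iteration converges for all dynamics and all discount factors if and only if $\lambda\le 1/(1+\chi^2(\mu\|\pi))$ at every state. The analysis extends to categorical representations and to damped updates, and it improves the known guarantees for value-based Q(λ) as well.

## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return $\sum_t\gamma^tR_t$ (Bellemare et al., 2017). Multi-step updates speed up this estimation, but they need care when the behavior policy $\mu$ differs from the target policy $\pi$. Retrace stays convergent by keeping its trace coefficient below the importance ratio $\pi/\mu$ (Munos et al., 2016; Tang et al., 2022).

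Off-policy Q(λ) uses a constant coefficient $\lambda$ instead. Harutyunyan et al. (2016) proved that the value-based operator contracts when $\|\pi-\mu\|_1<\frac{1-\gamma}{\lambda\gamma}$. Tang et al. (2024) introduced the distributional operator and obtained the same radius, along with a smaller one for categorical representations. Their radius is only $0.02$ at $\gamma=0.99$ and $\lambda=0.5$, and they observed stable learning well outside it.

In this work, we show that the radius is far too small even in the worst case. Bounding one application of the operator misses cancellations between successive iterations. We bound all iterations at once and construct matching examples. The main findings are as follows.

**Rate and radius.** The worst-case rate is the root of a scalar equation in the action probabilities (Theorem 2). Under the $\ell_p$ distance, the exact convergence radius is asymptotic to $\sqrt{8(1-\lambda)(1-\gamma)/(p\lambda)}$ as $\gamma\to1$ (Corollary 3).

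**A condition free of the horizon.** The Retrace analysis allows a constant trace up to the *minimum* importance ratio. The exact limit is the *harmonic mean* of the ratios (Corollary 4).

**Categorical representation and damping.** The $\ell_2$ rate survives categorical projection, and the approximation error bound extends to the larger region (Section 4). Averaging successive iterates raises the trace allowed for arbitrary policies from order $1-\gamma$ to order $\sqrt{1-\gamma}$ (Section 5).

## 2 Background

We consider a Markov decision process (MDP) with finitely many states $x$, actions $a$ and reward values. Throughout, $\gamma,\lambda\in(0,1)$, $p\in[1,\infty)$, and
$$g:=\gamma^{1/p}.$$
The policies $\pi,\mu$ are fixed, and $\|\pi-\mu\|_1:=\max_x\sum_a|\pi(a|x)-\mu(a|x)|$.

### 2.1 Value-based off-policy Q(λ)

Let $T^\pi$ be the Bellman operator and $P^\mu$ the state-action transition matrix under $\mu$. The operator of Harutyunyan et al. (2016) is
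$$A_\lambda Q=Q+(I-\lambda\gamma P^\mu)^{-1}(T^\pi Q-Q).$$

### 2.2 Distributional reinforcement learning

Fix a compact interval $J$ that contains $r/(1-\gamma)$ for every reward value $r$. An iterate $\eta$ assigns to each $(x,a)$ a finite signed measure on $J$ of mass one. Writing $F$ for cumulative distribution functions (CDFs), we measure distances by
$$\bar\ell_p(\eta,\eta'):=\max_{x,a}\|F_{\eta(x,a)}-F_{\eta'(x,a)}\|_{L_p(J)}.$$
With $\mathrm b_{r,\gamma}(y)=r+\gamma y$, the distributional Bellman operator is
$$\mathcal T^\pi\eta(x,a)=\mathbb E\Big[(\mathrm b_{R_0,\gamma})_\#\sum_{a'}\pi(a'|X_1)\,\eta(X_1,a')\;\Big|\;X_0=x,A_0=a\Big].$$
Its fixed point is the return distribution $\eta^\pi$.

### 2.3 Off-policy distributional Q(λ)

Let $G_{0:t-1}=\sum_{j<t}\gamma^jR_j$. Tang et al. (2024) define
$$\mathcal A_\lambda\eta(x,a)=\eta(x,a)+\mathbb E_\mu\Big[\sum_{t\ge0}\lambda^t(\mathrm b_{G_{0:t-1},\gamma^t})_\#(\mathcal T^\pi\eta-\eta)(X_t,A_t)\Big].$$
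This operator fixes $\eta^\pi$. Their main result is that it is Lipschitz under $\bar\ell_p$ with constant
$$\beta_p=\gamma^{1/p}\,\frac{1-\lambda+\lambda\|\pi-\mu\|_1}{(1-\lambda)^{(p-1)/p}(1-\lambda\gamma)^{1/p}}.$$
Table 1 compares earlier guarantees with ours.

**Table 1.** Convergence conditions. Asymptotics are for fixed $\lambda$ and $\gamma\to1$.

| Quantity | Earlier sufficient bound | Exact threshold |
|---|---|---|
| Radius, $\bar\ell_1$ or value-based | $\frac{1-\gamma}{\lambda\gamma}$ | $\sim\sqrt{8(1-\lambda)(1-\gamma)/\lambda}$ |
| Radius, $\bar\ell_2$ or categorical (uniformly in the atoms) | $\sim\frac{1-\gamma}{2\lambda}$ | $\sim\sqrt{4(1-\lambda)(1-\gamma)/\lambda}$ |
| Largest $\lambda$ valid for all $\gamma$ | $\min_{x,a}\pi/\mu$ | $\min_x 1/\mathbb E_\mu[\mu/\pi]$ |

## 3 Convergence of off-policy distributional Q(λ)

We first give the rate and then derive two explicit conditions from it. All proofs are in the appendices.

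### 3.1 The worst-case rate

For complex $w$ and $s\ge0$, define
$$\phi(w):=\max_x\sum_a\big|w\,\pi(a|x)+\lambda(1-w)\,\mu(a|x)\big|,\qquad K(s):=\max_{|w|\le s}\phi(w).$$
Also let $\tilde\beta_p:=g\|\pi-\lambda\mu\|_1/(1-\lambda g)$.

**Lemma 1 (The rate).** *There is a unique $\rho_p>0$ with $gK(1/\rho_p)=1$. It satisfies*
$$\frac{g(1-\lambda)}{1-\lambda g}\le\rho_p\le\tilde\beta_p\le\beta_p.$$
*The numbers $\rho_p-1$ and $gK(1)-1$ have the same sign. If they are negative, then $\rho_p\le gK(1)$.*

Our lower bounds use *cyclic MDPs*. Their states are the integers modulo some $N$, action $a$ moves $x$ to $x+n_a$, all rewards are zero, and $J=[0,1]$.

**Theorem 2 (Exact worst-case rate).**

*(i) In every MDP, for all $\eta,\eta'$ and $k\ge1$,*
$$\bar\ell_p(\mathcal A_\lambda^k\eta,\mathcal A_\lambda^k\eta')\le \mathrm e\,k\,\tilde\beta_p\,\rho_p^{\,k-1}\,\bar\ell_p(\eta,\eta').\tag{1}$$
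*In particular, if $\rho_p<1$, then $\eta^\pi$ is the only fixed point and the iterates converge to it geometrically.*

*(ii) Let $\pi,\mu$ be any two action distributions, used at every state. For every $r\in(0,\rho_p)$, there are a cyclic MDP, a vector of probability distributions $\eta_0$ and a constant $C>0$ such that*
$$\bar\ell_p(\mathcal A_\lambda^k\eta_0,\eta^\pi)\ge Cr^k\quad\text{for all }k.$$

*With $p=1$, both statements also hold for the value-based operator $A_\lambda$ under the supremum norm.*

For state-dependent policies, $\rho_p$ is determined by the worst state, and (ii) applies to that state's action distributions. Hence no smaller exponential rate can be deduced from the action distributions alone.

The theorem does not say that each step decreases $\bar\ell_p$. For $\rho_p<r<1$, it does make $\mathcal A_\lambda$ an $r$-contraction under the equivalent metric $\sup_{k\ge0}r^{-k}\bar\ell_p(\mathcal A_\lambda^k\eta,\mathcal A_\lambda^k\eta')$.

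### 3.2 The convergence radius

Let $\psi(u):=\sqrt{1-\lambda(1-\lambda)u^2}$ and
$$\epsilon_p^*:=\min_{0<u\le2}\ \frac{2\,(g^{-1}-\psi(u))}{1+\lambda u-\psi(u)}.$$

**Corollary 3 (Exact radius).** *If $\|\pi-\mu\|_1<\epsilon_p^*$, then $\rho_p<1$. If $\epsilon_p^*<\epsilon\le2$, then the iteration diverges exponentially under $\bar\ell_p$ in some three-action cyclic MDP, with full-support policies satisfying $\|\pi-\mu\|_1\le\epsilon$.*

*With $h=g^{-1}-1$ and $L=\lambda/(1-\lambda)$,*
$$\epsilon_p^*\ge\frac2L\Big(\sqrt{h^2+Lh(h+2)}-h\Big).\tag{2}$$
*Equality holds whenever the right side is at most $4(1-\lambda)/(3-2\lambda)$. Consequently,*
$$\epsilon_p^*\sim\sqrt{\frac{8(1-\lambda)(1-\gamma)}{p\lambda}}\qquad\text{as }\gamma\to1.$$

The square root has a simple interpretation. The behavior policy acts only on the *change* between successive iterates, as Eqn (6) below shows. Suppose the error rotates by a small angle $u$ per iteration. A policy mismatch $\epsilon$ amplifies it by about $\lambda\epsilon u/2$, while the mixing of successive iterates shrinks it by about $\lambda(1-\lambda)u^2/2$. The net gain is $O(\epsilon^2)$, and only this has to be absorbed by discounting.

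### 3.3 Convergence for every discount factor

With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define
$$\lambda^*:=\min_x\Big(\sum_a\frac{\mu(a|x)^2}{\pi(a|x)}\Big)^{-1}=\min_x\frac1{1+\chi^2\big(\mu(\cdot|x)\,\|\,\pi(\cdot|x)\big)}.$$

**Corollary 4 (Harmonic mean condition).** *If $\lambda\le\lambda^*$, then $K(1)=1$ and $\rho_p\le\gamma^{1/p}$ for every $\gamma$. If $\lambda>\lambda^*$, then $K(1)>1$ and $\rho_p>1$ for every $\gamma>K(1)^{-p}$.*

At each state, the threshold is the harmonic mean of $\pi/\mu$ under $\mu$. The trace may therefore exceed some importance ratios, so that the iterates carry negative mass, while the rate stays at least as good as the one-step rate $\gamma^{1/p}$.

## 4 Learning with categorical representation

Take atoms $z_1<\dots<z_m$ with $J=[z_1,z_m]$. The projection $\Pi_c$ sends a signed measure to the $\ell_2$-nearest unit-mass signed measure on these atoms (Rowland et al., 2018; Bellemare et al., 2023). The categorical algorithm is $\eta_{k+1}=\Pi_c\mathcal A_\lambda\eta_k$.

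Non-expansiveness of $\Pi_c$ is not enough to transfer Theorem 2, because a projection between iterations could destroy the cancellations. Our proof uses its orthogonality.

**Theorem 5 (Categorical convergence and approximation error).**

*(i) For every choice of atoms, Eqn (1) with $p=2$ holds for $\Pi_c\mathcal A_\lambda$.*

*(ii) If $\rho_2<1$, the categorical iterates converge to a unique fixed point $\eta_c$, and*
$$\bar\ell_2(\eta_c,\eta^\pi)\le\frac{\bar\ell_2(\Pi_c\eta^\pi,\eta^\pi)}{\sqrt{1-\theta^2}},\qquad\theta:=\min\{\sqrt\gamma\,K(1),\tilde\beta_2\}<1.$$

*(iii) Let $\pi,\mu$ be state-independent. For $r\in(0,\rho_2)$, the example of Theorem 2(ii) with $m$ equally spaced atoms satisfies*
$$\lim_{m\to\infty}\bar\ell_2\big((\Pi_c\mathcal A_\lambda)^k\eta_0,\eta^\pi\big)\ge Cr^k\quad\text{for all }k,$$
*and $\eta^\pi$ is a fixed point for every $m$. If $\rho_1>1$, there is a cyclic MDP in which the categorical iteration diverges for every choice of atoms.*

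Tang et al. (2024) prove the bound in (ii) with $\beta_2$ in place of $\theta$, assuming $\beta_2<1$. Since $\theta\le\beta_2$, our bound is never weaker, and it holds throughout $\|\pi-\mu\|_1<\epsilon_2^*$.

By (iii), $\epsilon_2^*$ is the exact radius for guarantees that are uniform in the atoms. For convergence without such uniformity, we only locate the radius between $\epsilon_2^*$ and $\epsilon_1^*$, whose ratio tends to $\sqrt2$. The threshold $\lambda^*$ does not depend on $p$, so it is exact in both senses.

## 5 Damped updates for arbitrary behavior policies

For a step size $\tau\in(0,1]$, consider
$$\eta_{k+1}=(1-\tau)\eta_k+\tau\mathcal A_\lambda\eta_k.\tag{3}$$
Let $D_\tau\subset\mathbb C$ be the closed disc with diameter $[-\frac{\tau}{2-\tau},1]$, and let $K_\tau:=\max_{D_\tau}\phi$.

**Theorem 6 (Damping).** *If $gK_\tau<1$, recursion (3) converges geometrically to $\eta^\pi$ under $\bar\ell_p$. For $p=2$, its categorical version then converges geometrically to a unique fixed point. If $gK_\tau>1$ and the policies are state-independent, (3) diverges in some cyclic MDP.*

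*In particular, (3) converges for all MDPs and all policies when*
$$\lambda<\sqrt{(1-\tau)(\gamma^{-2/p}-1)}.\tag{4}$$
*For $\tau\le2/3$, this conclusion fails for every $\lambda$ above the threshold in (4).*

Without damping, policies with disjoint supports have $K(1)=1+2\lambda$. The classical condition $\lambda<\frac{1-\gamma}{2\gamma}$ for arbitrary policies is thus sharp at $\tau=p=1$, and damping is necessary for the gain in (4).

## 6 Related work

**Guarantees for off-policy traces.** The closest results are those of Harutyunyan et al. (2016) and Tang et al. (2024). Our Eqn (5) is the CDF version of an identity in the former paper. The range $\lambda\le\min\pi/\mu$ is covered by Munos et al. (2016) and Tang et al. (2022), and Daley et al. (2024) note that conditions of this kind are not necessary.

Ok et al. (2026) study value-based Q(λ) truncated at $n\ge2$ steps and obtain the radius $\frac{1-\gamma}{\gamma\lambda}\cdot\frac{1-(\gamma\lambda)^n}{1-(\gamma\lambda)^{n-1}}$, which is still linear in $1-\gamma$. We know of no earlier square-root radius or harmonic mean condition, even in the value-based case.

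**Matrix splittings and stability.** Multi-step and model-based updates are viewed as matrix splittings by Bacon and Precup (2016) and Rakhsha et al. (2022). De La Vega and Farahmand (2026) stabilize inaccurate splittings through a different algorithm, based on implicit steps.

Several of our tools are classical. Factoring out the splitting operator is the standard argument for Gauss–Seidel under diagonal dominance (Varga, 1962). Passing from resolvent bounds to power bounds is a Kreiss-type estimate (Lubich and Nevanlinna, 1991). Aligning phases to attain a bound is familiar from structured singular values (Doyle, 1982), and cycles serve as hard instances for accelerated value iteration in Goyal and Grand-Clément (2023). The proof of Theorem 5(ii) builds on the Pythagorean argument of Rowland et al. (2018).

## 7 Numerical examples

The values in this section are evaluations of the formulas above at $\gamma=0.99$. Equality holds in Eqn (2) for every entry of Table 2.

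**Table 2.** Convergence radii.

| $\lambda$ | Radius from $\beta_1<1$ | $\epsilon_1^*$ | Radius from $\beta_2<1$ | $\epsilon_2^*$ |
|---|---|---|---|---|
| 0.1 | 0.101 | 0.692 | 0.050 | 0.519 |
| 0.5 | 0.020 | 0.265 | 0.010 | 0.191 |
| 0.9 | 0.011 | 0.093 | 0.005 | 0.066 |

For $\pi=(0.7,0.3)$ and uniform $\mu$, the condition $\beta_1<1$ allows $\lambda$ up to about $0.025$, and the Retrace condition allows $\lambda\le0.6$. Corollary 4 allows $\lambda\le0.84$. For arbitrary policies and $p=1$, the step size $\tau=1/2$ raises the admissible trace from $0.005$ to $0.10$.

## 8 Conclusion

We have identified the worst-case rate of off-policy distributional Q(λ), its exact convergence radius, and the largest trace that is safe at every horizon. The results concern expected, synchronous updates with fixed policies. They do not cover control, asynchronous sampling or the boundary case $\rho_p=1$. The exact constant in the radius for a fixed set of atoms also remains open.

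## References

- P.-L. Bacon and D. Precup. A matrix splitting perspective on planning with options. arXiv:1612.00916, 2016.
- M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
- M. G. Bellemare, W. Dabney, and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.
- B. Daley, M. C. Machado, and M. White. Demystifying the recency heuristic in temporal-difference learning. arXiv:2406.12284, 2024.
- N. De La Vega and A. Farahmand. Implicit-Euler value iteration: Long-horizon planning via stable integration of the Bellman residual flow. arXiv:2612.12052, 2026.
- J. Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proceedings D*, 1982.
- V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 2023.
- A. Harutyunyan, M. G. Bellemare, T. Stepleton, and R. Munos. Q(λ) with off-policy corrections. *ALT*, 2016.
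- C. Lubich and O. Nevanlinna. On resolvent conditions and stability estimates. *BIT*, 1991.
- R. Munos, T. Stepleton, A. Harutyunyan, and M. G. Bellemare. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.
- T. Ok, A. Sharifi Kolarijani, P. Mohajerin Esfahani, and M. A. Sharifi Kolarijani. Limiting-kernel Q(λ): Bridging short and long horizons. arXiv:2609.27741, 2026.
- A. Rakhsha, A. Wang, M. Ghavamzadeh, and A. Farahmand. Operator splitting value iteration. *NeurIPS*, 2022.
- M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, and Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.
- Y. Tang, M. Rowland, R. Munos, B. Ávila Pires, W. Dabney, and M. G. Bellemare. The nature of temporal difference errors in multi-step distributional reinforcement learning. *NeurIPS*, 2022.
- Y. Tang, M. Rowland, R. Munos, B. Ávila Pires, and W. Dabney. Off-policy distributional Q(λ): Distributional RL without importance sampling. arXiv:2402.05766, 2024. Also in *AISTATS*, 2026; we quote the arXiv version.
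- R. S. Varga. *Matrix Iterative Analysis*. Prentice-Hall, 1962.

## Appendix A: The error operator

When a state $x$ is fixed, we write
$$l_a=\lambda\mu(a|x),\qquad c_a=\pi(a|x)-l_a.$$
The sum defining $\phi(w)$ is then $\sum_a|c_aw+l_a|$. In particular $\phi$ is convex, so its maximum over a disc is attained on the boundary.

By the Markov property,
$$\mathcal A_\lambda\eta=\eta+\sum_{t\ge0}(\lambda\mathcal T^\mu)^t(\mathcal T^\pi\eta-\eta).$$
The series converges in total variation because $\lambda<1$. Each term has zero mass and is supported on $J$, since $r+\gamma J\subseteq J$ for every reward $r$.

Consider vectors $f=(f(x,a))$ of complex $L_p(J)$ functions, extended by zero outside $J$, with norm $\|f\|=\max_{x,a}\|f(x,a)\|_p$. On CDFs of zero-mass measures, the pushforward by $\mathrm b_{r,\gamma}$ acts as $(B_rF)(y)=F((y-r)/\gamma)$. This map multiplies $L_p$ norms by $g$. For a policy $\nu$, the operator $\mathcal T^\nu$ therefore acts on CDF differences as
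$$S^\nu f(x,a)=\mathbb E\Big[B_{R_0}\sum_{a'}\nu(a'|X_1)f(X_1,a')\;\Big|\;X_0=x,A_0=a\Big].$$
We have $\|S^\mu\|\le g$ and $\|S^\pi-\lambda S^\mu\|\le g\|\pi-\lambda\mu\|_1$.

It follows that $\mathcal A_\lambda$ acts on CDF differences as
$$M=I+(I-\lambda S^\mu)^{-1}(S^\pi-I)=(I-\lambda S^\mu)^{-1}(S^\pi-\lambda S^\mu),\tag{5}$$
and that $\|M\|\le\tilde\beta_p$. Rearranging gives
$$Mf=S^\pi f+\lambda S^\mu(Mf-f).\tag{6}$$

The CDFs of categorical signed measures are, as elements of $L_2(J)$, exactly the real functions constant on each cell $[z_i,z_{i+1})$. Thus $\Pi_c$ acts on CDFs by averaging over cells, which is an orthogonal projection. Below, $\Pi$ denotes either this projection, with $p=2$, or the identity, with any $p$.

Define $N_w:=w(S^\pi-\lambda S^\mu)\Pi+\lambda S^\mu$. By (5),
$$I-N_w=(I-\lambda S^\mu)(I-wM\Pi).\tag{7}$$

**Lemma 7 (Bound on a disc).** *Let $D$ be a closed disc that has a real center and contains $0$. Then $\|N_w\|\le g\max_D\phi$ for all $w\in D$.*

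*Proof.* By the formula for $S^\nu$, it suffices to fix a state and functions $f_a$ of norm at most one, and to show that
$$V:=\sum_a(c_aw\Pi f_a+l_af_a)$$
has norm at most $\max_D\phi$. For $\Pi=I$, this is the triangle inequality.

In the projected case, take a unit vector $v\in L_2(J)$ and let $\sigma=\|\Pi v\|^2=\langle\Pi v,v\rangle\in[0,1]$. Since $\Pi$ is self-adjoint,
$$|\langle V,v\rangle|\le\sum_a\|c_a\bar w\Pi v+l_av\|,$$
where
$$\|c_a\bar w\Pi v+l_av\|^2=c_a^2\sigma|w|^2+2c_al_a\sigma\operatorname{Re}w+l_a^2.\tag{8}$$
Because $(\sigma\operatorname{Re}w)^2\le\sigma|w|^2$, there is $w'\in\mathbb C$ with $\operatorname{Re}w'=\sigma\operatorname{Re}w$ and $|w'|^2=\sigma|w|^2$. The right side of (8) equals $|c_aw'+l_a|^2$, with the same $w'$ for every $a$. Hence $|\langle V,v\rangle|\le\phi(w')$.

It remains to check that $w'\in D$. Write $D=\{\zeta:|\zeta|^2-2b\operatorname{Re}\zeta\le b'\}$, where $b'\ge0$ because $0\in D$. Replacing $w$ by $w'$ multiplies the left side of this inequality by $\sigma\in[0,1]$, so the inequality is preserved. ∎

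**Lemma 8 (Cyclic examples).** *Let $\pi,\mu$ be state-independent, $g\phi(w)=1$, $\tau\in(0,1]$ and $0<r<|1-\tau+\tau/w|$. There are a cyclic MDP, a vector $\eta_0$ of probability distributions on $\{0,1\}$ and $C>0$ such that recursion (3) satisfies $\bar\ell_p(\eta_k,\eta^\pi)\ge Cr^k$ for all $k$. If $p=1$, the vector of means of $\eta_k$ has supremum norm at least $r^k/4$.*

*Proof.* Note that $w\ne0$, since $g\phi(0)=g\lambda<1$.

*Step 1: choice of the MDP.* Choose complex numbers $\xi_a$ of modulus one with $(c_aw+l_a)\xi_a=|c_aw+l_a|$. The equation $g\phi(w)=1$ rearranges to
$$\frac1w=\frac{g\sum_ac_a\xi_a}{1-g\sum_al_a\xi_a},$$
where the denominator has modulus at least $1-\lambda g$.

Take $N\ge3$, $\omega=\mathrm e^{2\pi i/N}$, and integers $n_a$ with $\omega^{n_a}$ close to $\xi_a$. Take $s=1$ if $p=1$, and otherwise take $s>1/p$ close to $1/p$. By continuity, these choices can be made so that
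$$z:=\frac{\gamma^s\sum_ac_a\omega^{n_a}}{1-\gamma^s\sum_al_a\omega^{n_a}}\quad\text{satisfies}\quad|1-\tau+\tau z|\ge r.$$
We use the cyclic MDP with these $N$ and $n_a$. Its return distribution is $\delta_0$ everywhere.

*Step 2: growth of a moment.* Let $Q_k(x,a)=\int y^s\,\eta_k(x,a)(dy)$. Rewards are zero, so $\mathcal T^\nu$ acts on these moments as $\gamma^sP^\nu$. Hence $Q_{k+1}=WQ_k$ for the real matrix
$$W=(1-\tau)I+\tau(I-\lambda\gamma^sP^\mu)^{-1}\gamma^s(P^\pi-\lambda P^\mu).$$
The vector $v(x,a)=\omega^{x+n_a}$ satisfies $P^\nu v=\big(\sum_a\nu(a)\omega^{n_a}\big)v$ for $\nu=\pi,\mu$. So $Wv=\zeta v$ with $\zeta=1-\tau+\tau z$. The constant vector is also an eigenvector, with some eigenvalue $\zeta_0$.

Let $\eta_0(x,a)$ put mass $(1+\operatorname{Re}v(x,a))/2$ at $1$ and the rest at $0$. Then
$$Q_k=\tfrac12\zeta_0^k+\tfrac14\big(\zeta^kv+\bar\zeta^k\bar v\big).$$
Fix $a$, multiply by $\bar v(x,a)$ and average over $x$. Since $N\ge3$, the result is $\zeta^k/4$. Thus $\|Q_k\|_\infty\ge r^k/4$.

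*Step 3: from moments to distances.* By Fubini's theorem,
$$Q_k(x,a)=\int_0^1sy^{s-1}\big(1-F_{\eta_k(x,a)}(y)\big)\,dy.$$
Our choice of $s$ puts $sy^{s-1}$ in $L_{p'}[0,1]$, where $p'$ is the conjugate exponent. The CDF of $\delta_0$ equals one on $[0,1]$, so Hölder's inequality gives
$$\|Q_k\|_\infty\le\|sy^{s-1}\|_{p'}\,\bar\ell_p(\eta_k,\eta^\pi).\qquad∎$$

## Appendix B: Proof of theoretical results

### Proof of Lemma 1

The function $K(s)=\max_{|w|\le1}\phi(sw)$ is continuous and convex. Evaluating $\phi$ at $s$ and using the triangle inequality gives
$$\lambda+(1-\lambda)s\le K(s)\le\lambda+\|\pi-\lambda\mu\|_1\,s.$$
So $K$ increases strictly from $\lambda$ to infinity. This proves existence, uniqueness and the sign statement. Substituting $s=1/\rho_p$ gives the first two inequalities.

For $\tilde\beta_p\le\beta_p$, use $\|\pi-\lambda\mu\|_1\le1-\lambda+\lambda\|\pi-\mu\|_1$ together with Hölder's inequality in the form
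$$\lambda^{1-1/p}(\lambda\gamma)^{1/p}+(1-\lambda)^{1-1/p}(1-\lambda\gamma)^{1/p}\le1.$$

Finally, at each state the convex function $\zeta\mapsto\sum_a|c_a+l_a\zeta|$ is at most $K(1)$ on the unit circle, and hence on the unit disc. Taking $\zeta=1/w$ with $|w|=s\ge1$ gives $K(s)\le sK(1)$. If $\rho_p<1$, it follows that $1=gK(1/\rho_p)\le gK(1)/\rho_p$. ∎

### Proof of Theorem 2 and Theorem 5(i)

Let $|w|=t/\rho_p$ with $0\le t<1$. Lemma 7 and the convexity of $K$ give
$$\|N_w\|\le gK(t/\rho_p)\le(1-t)\lambda g+t=1-(1-t)(1-\lambda g).$$
Hence $Y(w):=(I-N_w)^{-1}(S^\pi-\lambda S^\mu)$ is holomorphic on $|w|<1/\rho_p$, with $\|Y(w)\|\le\tilde\beta_p/(1-t)$.

By (7), $Y(w)=(I-wM\Pi)^{-1}M$. Its Taylor coefficient of order $k-1$ is $(M\Pi)^{k-1}M$. Cauchy's estimate on the circle $|w|=t/\rho_p$ therefore yields
$$\|(\Pi M)^k\|\le\|(M\Pi)^{k-1}M\|\le\frac{\tilde\beta_p\,\rho_p^{k-1}}{t^{k-1}(1-t)}.$$
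For $k\ge2$, take $t=1-1/k$ and use $(1-1/k)^{-(k-1)}\le\mathrm e$. For $k=1$, use $\|M\|\le\tilde\beta_p$. This proves Theorem 2(i) and Theorem 5(i).

For Theorem 2(ii), choose $w$ with $|w|=1/\rho_p$ and $g\phi(w)=1$, and apply Lemma 8 with $\tau=1$.

For the value-based upper bound, repeat the argument with $\Pi=I$, with $\mathbb C$ in place of $L_p(J)$, and with multiplication by $\gamma$ in place of $B_r$. The value-based lower bound is the statement about means in Lemma 8, since the means evolve under $A_\lambda$ and $Q^\pi=0$. ∎

### Proof of Corollary 3

Suppose $\|\pi-\mu\|_1\le2d$ with $d\in[0,1]$. At each state, there is a vector $0\le\nu\le\min(\pi,\mu)$ of total mass $1-d$. Decompose
$$w\pi+\lambda(1-w)\mu=\big(\lambda+(1-\lambda)w\big)\nu+w(\pi-\nu)+\lambda(1-w)(\mu-\nu).$$
On the unit circle, $u=|1-w|$ ranges over $[0,2]$ and $|\lambda+(1-\lambda)w|=\psi(u)$. Therefore
$$\phi(w)\le(1-d)\psi(u)+d(1+\lambda u),\tag{9}$$
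with equality for $\pi=(1-d,d,0)$ and $\mu=(1-d,0,d)$.

At $u=0$, the right side of (9) is $1<1/g$. By the definition of $\epsilon_p^*$, its maximum over $[0,2]$ is below $1/g$ when $2d<\epsilon_p^*$ and above $1/g$ when $2d>\epsilon_p^*$. In the first case, Lemma 1 gives $\rho_p<1$.

In the second case, take $d=\epsilon/2$ and mix both extremal policies with the same small amount of the uniform distribution. This gives full support, does not increase their distance, and keeps $gK(1)>1$. Theorem 2(ii) then gives divergence.

To prove (2), let $2d$ now denote its right side. Then $Ld^2+2hd=h(h+2)$ and $d<1+h/2$, so
$$d+\sqrt{(1-d)^2+Ld^2}=1+h=1/g.$$
Since $\psi(u)^2+(\lambda u)^2/L=1$, the Cauchy–Schwarz inequality gives
$$(1-d)\psi(u)+d(1+\lambda u)\le1/g\quad\text{for all }u\in[0,2].$$
This says that $\epsilon_p^*\ge2d$.

The stated condition for equality is equivalent to $d\le2(1-\lambda)(1-d)$. Under it, $d<1$, and Cauchy–Schwarz is tight at
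$$u=\frac{d}{(1-\lambda)\sqrt{(1-d)^2+Ld^2}}\in(0,2].$$
As $\gamma\to1$, we have $h\sim(1-\gamma)/p$ and $2d\sim\sqrt{8h/L}\to0$. The condition therefore holds eventually, which gives the asymptotic formula. ∎

### Proof of Corollary 4

Fix a state and discard actions with $\pi(a|x)=\mu(a|x)=0$. For $|w|=1$ and $t=|1-w|^2\in[0,4]$,
$$\sum_a|c_aw+l_a|=\sum_a\sqrt{\pi(a|x)^2-c_al_at}=:H(t).$$
The function $H$ is concave, $H(0)=1$, and
$$H'(0+)=\frac\lambda2\Big(\lambda\sum_a\frac{\mu(a|x)^2}{\pi(a|x)}-1\Big).$$
This derivative is $+\infty$ if some action has $\pi(a|x)=0<\mu(a|x)$.

By concavity, $H\le1$ on $[0,4]$ exactly when $H'(0+)\le0$. Thus $K(1)=1$ if $\lambda\le\lambda^*$, and $K(1)>1$ otherwise. Both claims now follow from Lemma 1. ∎

### Proof of Theorem 5(ii) and (iii)

If $\rho_2<1$, part (i) makes some power of $\Pi_c\mathcal A_\lambda$ a contraction on the finite-dimensional affine space of categorical iterates. This gives a unique fixed point $\eta_c$, and (1) gives convergence to it. Lemma 1 gives $\theta<1$.

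Let
$$f=F_{\eta_c}-F_{\eta^\pi},\qquad\tilde f=Mf,\qquad q=F_{\Pi_c\eta^\pi}-F_{\eta^\pi},\qquad E=\sqrt{\|\tilde f\|^2+\|q\|^2}.$$
The fixed point equation reads $f=\Pi\tilde f+q$. Since $\Pi q=0$, Pythagoras' theorem gives $\|f\|\le E$. In particular, $\|\tilde f\|\le\tilde\beta_2E$.

For a second bound, fix a state $x$ and write $f_a=f(x,a)$, and likewise for $\tilde f$ and $q$. Take a unit vector $v$ and let $\sigma=\|\Pi v\|^2$. Then
$$\begin{aligned}
\Big|\Big\langle\sum_a(c_af_a+l_a\tilde f_a),v\Big\rangle\Big|
&\le\sum_a\Big(\|\tilde f_a\|\,\|c_a\Pi v+l_av\|+\|q_a\|\,|c_a|\sqrt{1-\sigma}\Big)\\
&\le E\sum_a\sqrt{c_a^2+2c_al_a\sigma+l_a^2}\\
&\le E\,K(1).
\end{aligned}$$
The first line uses $\langle q_a,v\rangle=\langle q_a,v-\Pi v\rangle$. The second uses Cauchy–Schwarz in $\mathbb R^2$ and (8) with $w=1$. The third holds because each square root equals $|c_aw+l_a|$ at the point $w=\sigma+i\sqrt{1-\sigma^2}$ of the unit circle.

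By (6), $\tilde f=(S^\pi-\lambda S^\mu)f+\lambda S^\mu\tilde f$, so this bound gives $\|\tilde f\|\le\sqrt\gamma\,K(1)E$. Combining the two bounds, $\|\tilde f\|\le\theta E$. Hence $E^2\le\theta^2E^2+\|q\|^2$, and
$$\|f\|\le E\le\frac{\|q\|}{\sqrt{1-\theta^2}}.$$
This proves (ii).

For (iii), the point $0$ is an atom, so $\eta^\pi=\delta_0$ is fixed by $\Pi_c\mathcal A_\lambda$. Cell averaging has norm one and converges strongly to the identity in $L_2[0,1]$ as $m\to\infty$. Hence $(\Pi M)^kf\to M^kf$ for every $k$ and $f$, and the first claim follows from Theorem 2(ii).

Cell averaging also preserves the integral of a CDF, and therefore the mean. So the means of the categorical iterates evolve under $A_\lambda$, whatever the atoms. If $\rho_1>1$, they diverge in the example of Theorem 2(ii) with $p=1$ and $r\in(1,\rho_1)$. ∎

### Proof of Theorem 6

Expanding squares shows that
$$D_\tau=\{w:|w|\le|(1-\tau)w+\tau|\}=\{w:|w|^2+(1-\tau)|1-w|^2\le1\},\tag{10}$$
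with strict inequalities in the interior. The origin is an interior point.

Suppose $gK_\tau<1$. By Lemma 7 and (7), $I-wM\Pi$ is invertible for every $w\in D_\tau$. The operators $M\Pi$ and $\Pi M$ have the same nonzero spectrum. So every nonzero spectral value $z$ of $\Pi M$ has $1/z\notin D_\tau$, which by (10) means $|1-\tau+\tau z|<1$. The same inequality holds at $z=0$.

The spectrum is compact, so $(1-\tau)I+\tau\Pi M$ has spectral radius below one, and its powers decay geometrically. For $\Pi=I$, this gives convergence to $\eta^\pi$. In the categorical case, a unique fixed point exists as in the proof of Theorem 5(ii).

Suppose instead that $g\phi(w_0)>1$ for some $w_0\in D_\tau$. Since $g\phi(0)<1$, some $w=tw_0$ with $t\in(0,1)$ has $g\phi(w)=1$. This point is interior to $D_\tau$, so $|1-\tau+\tau/w|>1$. Lemma 8 then gives divergence.

For arbitrary policies, $\tau<1$ and $w\in D_\tau$, Eqn (10) and Cauchy–Schwarz give
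$$\phi(w)\le|w|+\lambda|1-w|\le\sqrt{1+\frac{\lambda^2}{1-\tau}}.$$
Thus (4) implies $gK_\tau<1$.

The first inequality is an equality for policies with disjoint supports. The second is an equality at a boundary point of $D_\tau$ with
$$|1-w|=\frac{\lambda}{\sqrt{(1-\tau)(1-\tau+\lambda^2)}}.$$
Such a point exists when this number is at most the diameter $2/(2-\tau)$, that is, when $\lambda\tau\le2(1-\tau)$. This holds for $\tau\le2/3$. For $\lambda$ above the threshold in (4), policies with disjoint supports therefore have $gK_\tau>1$. By continuity, so do nearby policies with full support. ∎
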